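# Diverging Bandwidths and a Dimension Barrier for Adaptive Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Stein Variational Gradient Descent (Ad-SVGD), proposed by Melcher, Weissmann, Wilson and Zech, tunes its kernel by gradient ascent on the empirical kernelized Stein discrepancy (KSD). Its experiments use a product Laplace kernel with one bandwidth per coordinate. We ask which bandwidths this ascent selects, and whether the method still converges with them. For this kernel the empirical KSD formula omits a singular term, and the omission survives the limit of infinitely many particles. We derive that limit and analyze it for all sufficiently large initial bandwidths. Every bandwidth diverges like $t^{1/3}$. For Gaussian targets the prefactor is proportional to $\sigma_i^{-1/3}$, where $\sigma_i$ is the marginal standard deviation, so narrower coordinates receive wider kernels. In dimension $d\le3$ the method nevertheless converges in time average. For Gaussian and product targets, so do all three-dimensional marginals in any dimension. In every dimension $d\ge5$, however, there is a smooth, strongly log-concave target which the method never approaches from a standard Gaussian initialization, although SVGD with frozen bandwidths converges. The case $d=4$ remains open.

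## 1 Introduction

Stein Variational Gradient Descent (SVGD) [13] approximates a target distribution by particles that interact through a kernel. Its performance depends strongly on the bandwidth of that kernel. Melcher et al. [15] propose to learn the bandwidths during the run. Since the squared KSD is the rate at which SVGD decreases the Kullback–Leibler (KL) divergence, their method Ad-SVGD increases it by gradient ascent. They prove that the largest KSD over the kernel class tends to zero, provided the kernels are differentiable and the ascent becomes asymptotically exact. Their experiments, which improve markedly on the median heuristic, use the non-differentiable kernels

$$k_h(x,y)=\prod_{i=1}^d e^{-|x_i-y_i|/h_i}. \tag{1}$$

One observation in [15] is surprising: the learned bandwidths are negatively correlated with the marginal variances of the target. A bandwidth that tracked a length scale would behave in the opposite way. In this work we determine what the ascent learns for the kernels (1), and what this implies for convergence.

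### 1.1 Related work.

For a fixed smooth kernel, the mean-field limit of SVGD and its convergence are studied in [12, 14, 16]. Duncan et al. [8] advocate non-differentiable kernels. They also use a one-sided Lipschitz condition on the repulsive force, and a version of it enters our proofs. More recently, Chizat et al. [4] obtained local rates for Riesz kernels, and Carrillo et al. [3] identified the limit of vanishing bandwidth. In these works the kernel does not change during the run. Besides [15], the KSD is used to select kernels in [1], for finite mixtures.

The work closest to our first step is that of Teolis and de Hoop [18]. For Riesz kernels with a locally integrable Stein kernel, they show that the negative part of the off-diagonal empirical KSD formula vanishes as the number of particles grows. For (1) the Stein kernel has a part that is a singular measure, and the defect does not vanish.

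The failure we exhibit differs from variance collapse [2], because it occurs with infinitely many particles. It also differs from the examples of Gorham and Mackey [9], in which mass escapes to infinity, because our measures have bounded KL divergence. We use the fact that a product kernel weights the interaction of several coordinates by a product of one-dimensional weights. This is familiar from weighted spaces in quasi-Monte Carlo integration [17].

### 1.2 Contributions.

To our knowledge, the long-time behavior of the bandwidth ascent itself has not been analyzed. We study it in the mean-field limit, without assuming that it finds a maximizer. The long-time results hold for all sufficiently large initial bandwidths.

(i) **The limiting objective.** We prove that the particle algorithm has a mean-field limit. In this limit it ascends the squared KSD minus an explicit positive term (Lemma 1, Proposition 2).

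(ii) **A cube-root law.** Every bandwidth grows like $t^{1/3}$ (Theorem 5). We find the exact prefactor if $d\le3$, or if the target is Gaussian or a product measure (Theorem 6).

(iii) **A dimension barrier.** The method converges in time average for $d\le3$ (Theorem 6) and can fail to converge for every $d\ge5$ (Theorem 7, Corollary 8). In particular, the ascent need not be asymptotically exact for the kernels (1).

The barrier has a simple explanation. For large bandwidths, velocity fields that couple $m$ coordinates carry a weight of order $h^{-m}\approx t^{-m/3}$. The total weight over an infinite run is infinite only if $m\le3$.

## 2 Mathematical background

Let $\pi\propto e^{-V}$ be the target on $\mathbb R^d$. We write
$$b=\nabla\log\pi,\qquad \mathcal S_\pi f=b\cdot f+\nabla\cdot f,\qquad \mathcal F(\mu)=\mathrm{KL}(\mu\,|\,\pi).$$
We identify measures with their densities. The marginal of $\mu$ on the coordinates in $I\subset\{1,\dots,d\}$ is $\mu^I$, and $\mu^i=\mu^{\{i\}}$. The Wasserstein distances are $\mathcal W_p$. A probability measure is *regular* if it has a density bounded by $Ae^{-|x|}$ for some $A$. The following assumptions hold throughout.

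**Assumption 1.** $V\in C^2$ has a bounded Hessian.

**Assumption 2.** $\int e^{a|x|^2}d\pi<\infty$ for some $a>0$.

**Assumption 3.** The initial distribution $\mu_0$ is regular.

Assumption 2 is equivalent to Talagrand's inequality $T_1$ [6], so our conditions on the target are those of [15]. Assumptions 1 and 3 give $\mathcal F(\mu_0)<\infty$. Put
$$\mathcal K=\{\nu:\mathcal F(\nu)\le\mathcal F(\mu_0)\}.$$
The entropy inequality $a\int|x|^2d\nu\le\mathcal F(\nu)+\log\int e^{a|x|^2}d\pi$ bounds second moments on $\mathcal K$. Since $\mathcal F$ is lower semicontinuous, $\mathcal K$ is compact for $\mathcal W_1$. Its elements have densities.

### 2.1 Product Laplace kernels and kernelized Stein discrepancy.

Let $\hat f(\xi)=\int e^{-\mathrm ix\cdot\xi}f(x)\,dx$, and normalize $d\xi$ so that Plancherel's identity holds. The kernel (1) and the norm of its reproducing kernel Hilbert space $\mathcal H_h$ of vector fields satisfy
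$$\hat k_h(\xi)=\prod_{i}\frac{2h_i}{1+h_i^2\xi_i^2},\qquad \|f\|_h^2=\int\frac{|\hat f|^2}{\hat k_h}\,d\xi .$$
In particular $\mathcal H_h\subset H^1$. The norm is multiplicative on tensor products. In one dimension,

$$\|g\|_h^2=\frac h2\int (g')^2+\frac1{2h}\int g^2,\qquad \|e^{-|\cdot|/h}\|_h=1. \tag{2}$$

Let $r_h(x,y)$ be the vector with components $\operatorname{sgn}(x_i-y_i)/h_i$, where $\operatorname{sgn}0=0$. The SVGD velocity is

$$\psi_h^\mu(x)=\int k_h(x,y)\big(b(y)+r_h(x,y)\big)\,d\mu(y). \tag{3}$$

If $\mu$ is regular, then $w=b\mu-\nabla\mu$ lies in $H^{-1}$ and $\widehat{\psi_h^\mu}=\hat k_h\hat w$. Hence $\psi_h^\mu\in\mathcal H_h$, and for all $f\in\mathcal H_h$,

$$\int\mathcal S_\pi f\,d\mu=\langle f,\psi_h^\mu\rangle_h,\qquad \mathrm{KSD}_h^2(\mu):=\|\psi_h^\mu\|_h^2=\int\hat k_h|\hat w|^2d\xi . \tag{4}$$

The reproducing property gives

$$|\psi_h^\mu(x)|\le \mathrm{KSD}_h(\mu),\qquad |\psi_h^\mu(x)-\psi_h^\mu(0)|^2\le 2\,\mathrm{KSD}_h^2(\mu)\sum_i\frac{|x_i|}{h_i}. \tag{5}$$

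We also need a monotonicity property, valid for $h\in[1,\infty)^d$ and any $\mu$ with a finite first moment $m_1(\mu)$. Write $\psi_h^\mu(x)-\psi_h^\mu(x')=p+q$, where $q=\int k_h(x',y)\,(r_h(x,y)-r_h(x',y))\,d\mu(y)$. Since $k_h$ is Lipschitz and $\operatorname{sgn}$ is increasing,

$$|p|\le C(1+m_1(\mu))\sum_i\frac{|x_i-x_i'|}{h_i},\qquad q_j(x_j-x_j')\ge0,\qquad |q_j|\le2\mu^j\big([x_j\wedge x'_j,\,x_j\vee x_j']\big). \tag{6}$$

In particular, $\psi_h^\mu$ is Lipschitz when $\mu$ is regular.

### 2.2 Adaptive Stein Variational Gradient Descent.

For smooth kernels, the squared KSD is the double integral of an explicit function of the kernel and its derivatives [5, 11]. Ad-SVGD differentiates this formula with respect to the bandwidths. For (1), the derivatives exist unless $(x,y)$ is a *tie*, meaning that $x_i=y_i$ for some $i$. Off the ties the function equals
$$u_h(x,y)=k_h(x,y)\Big(b(x)\cdot b(y)+r_h(x,y)\cdot\big(b(x)-b(y)\big)-\sum_jh_j^{-2}\Big).$$
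We use this expression at all points and put $J_h(\mu)=\iint u_h\,d\mu\,d\mu$. The convention at ties has no effect on the limit below; see Appendix A.

Let $X_0^1,X_0^2,\dots$ be independent with law $\mu_0$, and let $\mu_n^M$ be the empirical measure of $X_n^1,\dots,X_n^M$. With one ascent step of size $\eta\gamma$ per particle step of size $\gamma$, Algorithm 1 of [15] reads

$$h^{n}=h^{n-1}+\eta\gamma\,\nabla_hJ_{h^{n-1}}(\mu_n^M),\qquad X_{n+1}^m=X_n^m+\gamma\,\psi_{h^n}^{\mu_n^M}(X_n^m), \tag{7}$$

with a given initial value $h^{-1}=h(0)$. Unless stated otherwise, $\eta>0$ is fixed. Constants $c,C>0$ may depend on $d,\pi,\mu_0,\eta$. Outside the appendix they do not depend on time or on $h(0)$.

## 3 The objective of Ad-SVGD and its mean-field limit

The second derivative of $e^{-|z|/h}$ contains a Dirac mass, which pointwise evaluation does not see. As a result, $J_h$ differs from the squared KSD even on smooth densities.

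**Lemma 1.** *For regular $\mu$,*
$$J_h(\mu)=\mathrm{KSD}_h^2(\mu)-\sum_{i=1}^d\frac{2}{h_i}\,T_i(\mu,h),$$
*where*
$$T_i(\mu,h)=\int_{\mathbb R}\iint k_h(x,y)\mu(x)\mu(y)\Big|_{x_i=y_i=z}\,dx_{-i}\,dy_{-i}\,dz>0$$
*and $x_{-i}$ collects the coordinates other than $x_i$.*

*Proof.* Expand $|\hat w|^2=|\widehat{b\mu}-\mathrm i\xi\hat\mu|^2$ in (4). By Plancherel's identity, the first square and the cross term give the integrals of the first two terms of $u_h$. For the remaining square, use
$$\xi_i^2\,\hat k_h(\xi)=\frac2{h_i}\prod_{j\ne i}\frac{2h_j}{1+h_j^2\xi_j^2}-\frac{\hat k_h(\xi)}{h_i^2}.$$
Integrated against $|\hat\mu|^2$, this gives $2T_i/h_i-h_i^{-2}\iint k_h\,d\mu\,d\mu$. ∎

Thus $J_h(\pi)<0$, and the ascent can keep moving even when the particle distribution is exact.

The mean-field system associated with (7) is

$$\partial_t\mu_t+\nabla\cdot\big(\mu_t\,\psi_{h(t)}^{\mu_t}\big)=0,\qquad \dot h(t)=\eta\,\nabla_hJ_{h(t)}(\mu_t). \tag{8}$$

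A *solution* is a continuous curve $(\mu_t,h(t))$ that satisfies (8) weakly, with $\mu_t\le A_Te^{-|x|}$ on each interval $[0,T]$. Its velocity is bounded and Lipschitz in space on such intervals. Hence $\mu_t$ is the law of the *mean-field particle* $X_t$, defined by $\dot X_t=\psi_{h(t)}^{\mu_t}(X_t)$ and $X_0\sim\mu_0$.

To state a global result, we evaluate $\psi$ and $\nabla_hJ$ in (7) and (8) at the bandwidths $\max\{h_i,1\}$. This safeguard plays no role in our results. Theorem 5 shows that it is never active in (8) for the initial values we consider. By the next proposition, it is then also inactive in (7) on any fixed time interval once $M$ is large.

**Proposition 2.** *Let $\eta\ge0$ and $h(0)\in[1,\infty)^d$. Then (8) has a unique global solution. If $M\to\infty$ and $\gamma=\gamma_M\to0$, then almost surely, for every $T$,*
$$\max_{n\gamma\le T}\Big(\mathcal W_2(\mu_n^M,\mu_{n\gamma})+|h^n-h(n\gamma)|\Big)\to0 .$$
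*Moreover, with $D(t)=\mathrm{KSD}^2_{h(t)}(\mu_t)$,*

$$\mathcal F(\mu_T)+\int_0^TD(t)\,dt=\mathcal F(\mu_0). \tag{9}$$

The proof is in Appendix A. By (9), $\mu_t\in\mathcal K$ for all $t$, and $\int_0^\infty D\le\mathcal F(\mu_0)$.

## 4 Convergence analysis

### 4.1 Stein identities at large bandwidths.

The first lemma measures how well the KSD controls test fields that depend on few coordinates.

**Lemma 3.** *Let $I\neq\emptyset$, and regard $g\in C_c^\infty(\mathbb R^I;\mathbb R^d)$ as a vector field on $\mathbb R^d$. For all regular $\nu\in\mathcal K$ and all $h\in[1,\infty)^d$,*
$$\Big|\int\mathcal S_\pi g\,d\nu\Big|\le C_g\Big(\mathrm{KSD}_h(\nu)\prod_{i\in I}h_i^{1/2}+\sum_{j\notin I}h_j^{-1}\Big).$$

*Proof.* Let $E(x)=\prod_{j\notin I}e^{-|x_j|/h_j}$ and $f=gE$. By (2) and $h_i\ge1$,
$$\|f\|_h^2=\int|\hat g|^2\prod_{i\in I}\frac{1+h_i^2\xi_i^2}{2h_i}\,d\xi_I\le C_g\prod_{i\in I}h_i .$$
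Furthermore,
$$|\mathcal S_\pi f-\mathcal S_\pi g|=|(E-1)\mathcal S_\pi g+g\cdot\nabla E|\le C_g(1+|x|)^2\sum_{j\notin I}h_j^{-1}.$$
Apply (4) to $f$ and use the moment bound on $\mathcal K$. ∎

We shall use the standard fact that $\nu=\pi$ if $\int\mathcal S_\pi g\,d\nu=0$ for all $g\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Indeed, the identity extends to $C_c^1$ fields, and the choice $g=\varphi/\pi$ shows that $\nu/\pi$ has zero gradient.

### 4.2 Growth of the bandwidths.

Put $G_i(\nu,h)=h_i^2\,\partial_{h_i}J_h(\nu)$. The bandwidth equation becomes

$$\frac{d}{dt}h_i^3=3\eta\,G_i(\mu_t,h), \tag{10}$$

and differentiation of $u_h$ gives

$$G_i(\nu,h)=\iint\Big(|x_i-y_i|\,u_h-k_h\operatorname{sgn}(x_i-y_i)\big(b_i(x)-b_i(y)\big)+\frac{2k_h}{h_i}\Big)\,d\nu\,d\nu . \tag{11}$$

For $h\in[1,\infty)^d$ the integrand is bounded in modulus by $C(1+|x|)^2(1+|y|)^2$. Hence $|G_i|\le C_0$ on $\mathcal K\times[1,\infty)^d$ for some $C_0$.

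**Lemma 4.** *Fix $i$. Let $\nu_n\in\mathcal K$ be regular with $\nu_n\to\nu$ weakly. Let $h^{(n)}$ satisfy $\min_jh_j^{(n)}\to\infty$ and $h_i^{(n)}\,\mathrm{KSD}^2_{h^{(n)}}(\nu_n)\to0$. Then*
$$G_i(\nu_n,h^{(n)})\to2\int_{\mathbb R}\nu^i(z)^2\,dz .$$

*Proof.* Let $S(z)=\int_{\{x_i\le z\}}b\,d\nu\in\mathbb R^d$. Lemma 3 with $I=\{i\}$ and an integration by parts give
$$0=\int\mathcal S_\pi g\,d\nu=\int_{\mathbb R} g'(z)\cdot\big(\nu^i(z)e_i-S(z)\big)\,dz\qquad\text{for all }g\in C_c^\infty(\mathbb R;\mathbb R^d).$$
So $\nu^ie_i-S$ is constant almost everywhere. Since $S(-\infty)=0$ and $\nu^i$ is integrable,

$$S=\nu^ie_i\quad\text{a.e.},\qquad S(+\infty)=0. \tag{12}$$

Write $k_n=k_{h^{(n)}}$. By (11) and the moment bound,
$$G_i(\nu_n,h^{(n)})=\iint k_n\Big(|x_i-y_i|\,b(x)\cdot b(y)-2\operatorname{sgn}(x_i-y_i)\,b_i(x)\Big)d\nu_n\,d\nu_n+o(1).$$
The first term grows too fast to pass to the limit directly. We therefore write
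$$|x_i-y_i|=|x_i|+|y_i|-2\lambda(x_i,y_i),$$
where $\lambda(u,v)\le\sqrt{|uv|}$ is the length of the intersection of the segments from $0$ to $u$ and from $0$ to $v$. By (3) and (5),
$$\sup_x\Big|\int k_n(x,y)\,b(y)\,d\nu_n(y)\Big|\le \mathrm{KSD}_{h^{(n)}}(\nu_n)+\frac{\sqrt d}{\min_jh_j^{(n)}}\to0 .$$
Since $\int|x_i||b|\,d\nu_n$ is bounded, the contribution of $|x_i|$ tends to zero. By symmetry, so does that of $|y_i|$.

The remaining integrands are bounded by $C(1+|x|)^{3/2}(1+|y|)^{3/2}$, so they are uniformly integrable. Also $k_n\to1$ locally uniformly, and $\nu\otimes\nu$ gives no mass to $\{x_i=y_i\}$. The limit is therefore
$$-2\iint\lambda(x_i,y_i)\,b(x)\cdot b(y)\,d\nu\,d\nu-2\iint\operatorname{sgn}(x_i-y_i)\,b_i(x)\,d\nu\,d\nu .$$
By Fubini's theorem and $S(+\infty)=0$, this equals $-2\int|S|^2dz+4\int S_i\,\nu^i\,dz$. Now use (12). ∎

**Theorem 5.** *There are $H,c,C>0$ such that, if $\min_ih_i(0)\ge H$, then for all $i$ and $t\ge0$ we have $h_i(t)>1$ and*
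$$c\,\big(h_i(0)^3+t\big)\le h_i(t)^3\le C\,\big(h_i(0)^3+t\big).$$

*Proof.* By the moment bound, every $\nu\in\mathcal K$ puts mass at least $1/2$ on a fixed cube. The Cauchy–Schwarz inequality then gives $\int(\nu^i)^2\ge c_1$ on $\mathcal K$ for some $c_1>0$.

By Lemma 4 and compactness of $\mathcal K$, there is $\delta\in(0,1)$ with the following property. For regular $\nu\in\mathcal K$, the conditions $\min_jh_j\ge1/\delta$ and $h_i\,\mathrm{KSD}_h^2(\nu)\le\delta$ imply $G_i(\nu,h)\ge c_1$. If the second condition fails, we still have $G_i\ge-C_0$. With $C_1=(c_1+C_0)/\delta$ we obtain

$$G_i(\nu,h)\ge c_1-C_1h_i\,\mathrm{KSD}_h^2(\nu)\qquad\text{whenever }\min_jh_j\ge1/\delta. \tag{13}$$

Define $H$ by $H^2=4\delta^{-2}+4\eta C_1\mathcal F(\mu_0)$, and let $\tau$ be the first time at which $\min_jh_j=1/\delta$. Put
$$a_i(t)=h_i(t)^2+2\eta C_1\int_0^tD .$$
For almost every $t<\tau$, (10) and (13) give $\dot a_i\ge2\eta c_1/h_i\ge2\eta c_1a_i^{-1/2}$. Therefore
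$$a_i(t)^{3/2}\ge h_i(0)^3+3\eta c_1t .$$
In particular $a_i\ge H^2$, and (9) yields
$$h_i^2\ge a_i-2\eta C_1\mathcal F(\mu_0)\ge a_i/2\ge2\delta^{-2}.$$
Hence $\tau=\infty$, and the lower bound follows. The upper bound follows from (10) and $G_i\le C_0$. ∎

The growth comes entirely from the omitted term in Lemma 1. Indeed, $|h_i\partial_{h_i}\hat k_h|\le\hat k_h$ implies $|h_i\partial_{h_i}\mathrm{KSD}_h^2|\le\mathrm{KSD}_h^2$. By (9), the true KSD contributes at most $2\eta\mathcal F(\mu_0)$ to $h_i^2$ over the whole run.

### 4.3 Convergence of three-dimensional marginals.

**Theorem 6.** *Let $\min_ih_i(0)\ge H$. Suppose that $d\le3$, or that $\pi$ is Gaussian, or that $\pi$ is a product of one-dimensional measures. Then for every $I$ with $1\le|I|\le3$ and every $i$,*
$$\lim_{T\to\infty}\frac1T\int_0^T\mathcal W_1(\mu_t^I,\pi^I)\,dt=0,\qquad \lim_{t\to\infty}\frac{h_i(t)^3}{t}=6\eta\int_{\mathbb R}\pi^i(z)^2\,dz .$$
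*In particular, for $d\le3$ the time average of $\mathcal W_1(\mu_t,\pi)$ tends to zero.*

*Proof.* Since $D$ is integrable, dominated convergence gives $\frac1T\int_0^TtD(t)\,dt\to0$. A nonnegative function whose time averages tend to zero tends to zero along a set of asymptotic density one [10]. Let $\mathcal T$ be such a set for $tD(t)$. By Theorem 5,
$$D(t)\prod_{i\in I}h_i(t)\to0\quad\text{along }\mathcal T\qquad\text{whenever }|I|\le3 .$$
Let $\nu\in\mathcal K$ be a limit point of $\mu_t$ along $\mathcal T$. Lemma 3 gives

$$\int\mathcal S_\pi g\,d\nu=0\qquad\text{for all }g\in C_c^\infty(\mathbb R^I;\mathbb R^d),\ |I|\le3. \tag{14}$$

If $d\le3$, this implies $\nu=\pi$.

In the other two cases, let $\varphi\in C_c^\infty(\mathbb R^I;\mathbb R^I)$. For a product target, let $g$ be $\varphi$ extended by zero components. For $\pi=\mathcal N(m,\Sigma)$, let $g=\Sigma_{\cdot I}\Sigma_{II}^{-1}\varphi$, where $\Sigma_{\cdot I}$ consists of the columns in $I$. In both cases $\mathcal S_\pi g=\mathcal S_{\pi^I}\varphi$, so (14) implies $\nu^I=\pi^I$.

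By compactness, $\mathcal W_1(\mu_t^I,\pi^I)\to0$ along $\mathcal T$. Lemma 4 then shows that $G_i(\mu_t,h(t))\to2\int(\pi^i)^2$ along $\mathcal T$. Both functions of $t$ are bounded, so their time averages have the same limits. The second claim follows by integrating (10). ∎

For a Gaussian target with marginal standard deviations $\sigma_i$, the integral $\int(\pi^i)^2$ is proportional to $1/\sigma_i$. Hence
$$\frac{h_i(t)}{h_j(t)}\to\Big(\frac{\sigma_j}{\sigma_i}\Big)^{1/3}.$$
This agrees in sign with the correlation reported for the linear inverse problem in [15].

For comparison, consider frozen bandwidths: $\eta=0$ and $h\in[1,\infty)^d$. Lemma 3 with $I=\{1,\dots,d\}$ then identifies every limit point along $\mathcal T$ as $\pi$. So the time average of $\mathcal W_1(\mu_t,\pi)$ tends to zero in every dimension.

## 5 Non-convergence in dimension five and higher

A small weight on high-order interactions does not by itself prevent convergence. The low-order velocity fields act for an infinite time, and their compositions can couple many coordinates. We therefore construct a quantity that they cannot change.

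Call a function or measure *pair-symmetric* if it is invariant under changing the signs of any two coordinates simultaneously. For such data, only interactions of order at least $d-1$ can carry a particle across a coordinate hyperplane.

### 5.1 Particles are trapped in their orthants.

**Theorem 7.** *Let $d\ge5$ and $V(x)=|x|^2/2+W(x)$, where $W\in C^2$ has bounded gradient and Hessian. Let $W$ and $\mu_0$ be pair-symmetric, and let $h_i(0)=h_0$ for all $i$. For all sufficiently large $h_0$, the mean-field particle satisfies*
$$\mathbb P\big(X_{t,j}=0\text{ for some }t\ge0\text{ and some }j\big)\le C\,h_0^{-1/16}.$$

*Proof.* Write $\psi=\psi_{h(t)}^{\mu_t}$, and define the time-dependent scales
$$\ell=(h_0^3+t)^{1/3},\qquad R=\ell^{1/8},\qquad \varepsilon=\ell^{-5/2}.$$
By Theorem 5, $c\ell\le h_i\le C\ell$. Consider the cube $Q=[-R-1,R+1]^d$ and its subsets
$$A_j=\{x\in Q:|x_j|\ge R\},\qquad B_j=\{x\in Q:|x_j|<\varepsilon\}.$$
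We bound the velocity and the mass in these sets, and then the probability of passing through them.

*Step 1: velocities.* Let $\sigma$ be a diagonal matrix that changes two signs. System (8) is equivariant under $\sigma$. By uniqueness, $\mu_t$ is pair-symmetric and $\psi(\sigma x)=\sigma\psi(x)$. In particular $\psi(0)=0$, so (5) gives

$$\sup_Q|\psi|\le C\sqrt{DR/\ell}. \tag{15}$$

On the hyperplane $\{x_j=0\}$, changing the signs of coordinates $j$ and $l$ shows that $\psi_j$ is odd in each $x_l$ with $l\ne j$. In the $j$-th component of (3), the variable $x_l$ occurs only in the factor $e^{-|x_l-y_l|/h_l}$. We may therefore replace each such factor by its odd part in $x_l$, whose modulus is at most $|x_l|/h_l$. For $x\in Q$ with $x_j=0$, this gives
$$|\psi_j(x)|\le C\prod_{l\ne j}\frac{|x_l|}{h_l}\le C(R/\ell)^{d-1}\le C\ell^{-7/2}.$$
The last inequality is where we need $d\ge5$. Now apply (6), with $x'$ the projection of $x$ onto the hyperplane. Since $\varepsilon/\ell=\ell^{-7/2}$,

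$$\operatorname{sgn}(x_j)\,\psi_j(x)\ge-C\ell^{-7/2}\qquad\text{for }x\in B_j. \tag{16}$$

*Step 2: masses.* Let $E_j(x)=\prod_{l\ne j}e^{-|x_l|/h_l}$. For large $h_0$ we have $E_j\ge1/2$ on $Q$ at all times. For $g\in H^1(\mathbb R)$, apply (4) to $f=g(x_j)E_j\,e_j$. With the norm (2), we obtain

$$\int\big(g'(x_j)+b_j(x)g(x_j)\big)E_j\,d\mu_t\le\|g\|_{h_j}\sqrt D. \tag{17}$$

First take
$$g(z)=-\operatorname{sgn}(z)\,\phi(|z|),\qquad \phi(z)=\big(e^{-|z-R|}-e^{-R/2}\big)_+ .$$
Then $\|g\|_{h_j}^2\le2h_j$ and $|\phi'|\le\phi+e^{-R/2}$, and $\phi$ vanishes below $R/2$. Since $b_j=-x_j-\partial_jW$, for large $h_0$ we have
$$g'+b_jg\ge\tfrac R4\,\phi(|x_j|)-e^{-R/2},\qquad \phi(|x_j|)\ge\tfrac14\ \text{ on }A_j .$$
Thus (17) gives

$$\mu_t(A_j)\le\frac CR\big(\sqrt{\ell D}+e^{-R/2}\big). \tag{18}$$

Next take
$$g(z)=\operatorname{sgn}(z)\min\{|z|,\varepsilon\}\,e^{-(|z|-\varepsilon)_+/h_j}.$$
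Then $\|g\|_{h_j}^2\le3h_j\varepsilon$ and $g'+b_jg\ge\mathbf 1_{\{|x_j|<\varepsilon\}}-\varepsilon(1+|b|)$. Thus (17) gives

$$\mu_t(B_j)\le C\big(\sqrt{\ell\varepsilon D}+\varepsilon\big). \tag{19}$$

*Step 3: crossings.* Define the locally Lipschitz process
$$Z_t=\sum_j\Big[\big(|X_{t,j}|-R\big)_++\big(1-|X_{t,j}|/\varepsilon\big)_+\Big],$$
and let $\tau=\inf\{t:Z_t\ge1\}$. If a coordinate of $X_t$ ever vanishes, then $\tau<\infty$.

Before $\tau$, the particle lies in $Q$ and has no zero coordinate. Since $R$ increases and $\varepsilon$ decreases, (15) and (16) give, for almost every $t<\tau$,
$$\dot Z_t\le C\sum_j\Big(\sqrt{DR/\ell}\;\mathbf 1_{A_j}(X_t)+\ell^{-1}\mathbf 1_{B_j}(X_t)\Big).$$
The right-hand side is nonnegative. We integrate it over all $t\ge0$, take expectations, and use (18), (19) and $e^{-R/2}\le C\ell^{-2}$. This yields
$$\mathbb P(\tau<\infty)\le\mathbb EZ_0+C\int_0^\infty\Big(R^{-1/2}D+\ell^{-7/4}\sqrt D+\ell^{-7/2}\Big)dt .$$
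Regularity of $\mu_0$ gives $\mathbb EZ_0\le Ch_0^{-1/8}$. Moreover,
$$R^{-1/2}\le h_0^{-1/16},\qquad \int_0^\infty D\,dt\le\mathcal F(\mu_0),\qquad \int_0^\infty\ell^{-7/2}dt=6h_0^{-1/2}.$$
By the Cauchy–Schwarz inequality, the middle term integrates to at most $Ch_0^{-1/4}$. The claim follows. ∎

### 5.2 A strongly log-concave example.

**Corollary 8.** *Let $d\ge5$, $\mu_0=\mathcal N(0,\mathrm{Id})$ and*
$$V(x)=\frac{|x|^2}2-\frac1{2d}\prod_{j=1}^d\tanh x_j ,$$
*so that $\frac12\mathrm{Id}\preceq\nabla^2V\preceq\frac32\mathrm{Id}$. For every $\eta>0$ and every sufficiently large common initial bandwidth $h_0$,*
$$\inf_{t\ge0}\mathcal W_1(\mu_t,\pi)>0,\qquad \inf_{T>0}\mathcal W_1\Big(\frac1T\int_0^T\mu_t\,dt,\ \pi\Big)>0,$$
*and*

$$\limsup_{t\to\infty}\Big(\sup_h\mathrm{KSD}_h^2(\mu_t)-\mathrm{KSD}^2_{h(t)}(\mu_t)\Big)>0. \tag{20}$$

*The same conclusions hold if the target and the initial distribution are interchanged.*

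*Proof.* The entries of the Hessian of $\prod_j\tanh x_j$ have modulus at most one, which gives the bounds on $\nabla^2V$. Both measures are pair-symmetric and regular.

Let $O=\{\prod_jx_j>0\}$. Changing one sign maps $O$ onto $\{\prod_jx_j<0\}$ and strictly decreases the density of $\pi$ there. Hence $\pi(O)=\frac12+2\kappa$ for some $\kappa>0$, whereas $\mu_0(O)=\frac12$. For large $h_0$, Theorem 7 shows that every $\mu_t$ belongs to
$$\mathcal C=\{\nu\in\mathcal K:\nu(O)\le\tfrac12+\kappa\}.$$
This set is convex and does not contain $\pi$. It is compact because $O$ is open. The first two claims follow.

Let $\mathbf 1=(1,\dots,1)$. By Lemma 3 with $I=\{1,\dots,d\}$ and compactness of $\mathcal C$, we have $\inf_t\mathrm{KSD}_{\mathbf 1}(\mu_t)>0$. On the other hand, $\liminf_{t\to\infty}D(t)=0$ by (9). This proves (20).

For the interchanged pair, repeat the argument with $\{\prod_jx_j<0\}$ in place of $O$. ∎

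In the interchanged example the target is the standard Gaussian. Theorem 6 applies, so every three-dimensional marginal converges in time average while the joint distribution does not. Marginal histograms and pair plots would not reveal this failure.

Inequality (20) says that the continuous-time form of Assumption 4 in [15] fails for the kernels (1). The theorems of [15] are not contradicted, since they require both that assumption and differentiable kernels.

## 6 Limitations and outlook

We have not settled $d=4$. The weight $t^{-4/3}$ of four-fold interactions is integrable, which suggests failure. However, the bound on the crossing velocity in Theorem 7 is then of order $h^{-3}\approx1/t$ even on a fixed cube, and this is not integrable.

Some lower bound on the initial bandwidths is necessary in Theorem 5. Take $\mu_0=\pi=\mathcal N(0,\mathrm{Id})$ with $d\ge3$ and all bandwidths equal to $h$. By Lemma 1, $J_h(\pi)$ is a negative multiple of $m(h)^{d-1}/h$, where $m(h)=\mathbb Ee^{-|Y|/h}$ and $Y\sim\mathcal N(0,2)$. Since $hm'(h)/m(h)\to1$ as $h\to0$, the ascent without the safeguard shrinks small bandwidths further.

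Our results take the limit of many particles and small steps before the long-time limit. They do not cover the long-time behavior at fixed $M$, or the AdaGrad steps used in the experiments of [15], where the bandwidths are reported to level off. Those experiments show a benefit at finite $M$, while Corollary 8 shows that unchecked growth can destroy convergence. This suggests capping the bandwidths at a level that depends on $M$. We leave the choice of that level open.

## A Proof of Proposition 2

We work on a fixed interval $[0,T]$. Constants may now also depend on $T$ and $h(0)$. Because of the safeguard, all kernels are evaluated at bandwidths of at least one.

**Uniqueness.** We use Dobrushin's coupling argument [7]. Let $(\mu_t,h)$ and $(\mu_t',h')$ be solutions with the same initial data. Their bandwidths are bounded on $[0,T]$.

Let $g(x,y,h)$ be a component of the integrand in (3) or of $\nabla_hu_h$. It is a finite sum of terms of the forms $a(x,y,h)$ and $a(x,y,h)\operatorname{sgn}(x_j-y_j)$, with $a$ locally Lipschitz. Each $a$ contains the factor $k_h$, which absorbs any power of $|x-y|$. Since $|b(y)|\le C(1+|x|)(1+|x-y|)$, it follows that
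$$|a|+|\nabla_{y,h}\,a|\le C(1+|x|)^2 .$$
The signs $\operatorname{sgn}(x_j-y_j)$ and $\operatorname{sgn}(x_j-y_j')$ differ only for $x$ in a slab of width $|y_j-y_j'|$. Therefore

$$\int|g(x,y,h)-g(x,y',h')|\,e^{-|x|}dx\le C\big(|y-y'|+|h-h'|\big). \tag{21}$$

Start the two mean-field particles at the same $X_0$, and put
$$\Delta(t)=\mathbb E|X_t-X_t'|+|h(t)-h'(t)| .$$
By (21), the two velocity fields differ by at most $C\Delta$ in $L^1(\mu_t)$. Both are Lipschitz by (6). Since $u_h$ is symmetric, we can apply (21) in each variable, which gives $|\dot h-\dot h'|\le C\Delta$. Hence $\Delta(t)\le C\int_0^t\Delta$, and $\Delta=0$.

**Compactness of the particle system.** Almost surely, $\mu_0^M\to\mu_0$ in $\mathcal W_2$, and $\mu_0^M(B)\to\mu_0(B)$ uniformly over all balls $B$ by the Vapnik–Chervonenkis theorem. Fix such a realization.

We have $|\psi_h^\mu|\le C(1+m_1(\mu))$. The discrete Grönwall inequality bounds $m_1(\mu_n^M)$ for $n\gamma\le T$, and hence all particle velocities, uniformly in $M$. Each particle thus stays within distance $C$ of its starting point, so $|x|^2$ is uniformly integrable under the measures $\mu_n^M$. By (11), the bandwidth increments are $O(\gamma)$.

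By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the interpolated iterates converge uniformly, in $\mathcal W_2$ and in $\mathbb R^d$, to a continuous curve $(\mu_t,h(t))$.

**Regularity of the limit.** By (6), each velocity field in (7) satisfies
$$(\psi(x)-\psi(x'))\cdot(x-x')\ge-C|x-x'|^2 .$$
For small $\gamma$ and $n\gamma\le T$, it follows that
$$|X_n^m-X_n^{m'}|\ge(1-C\gamma)^n|X_0^m-X_0^{m'}|\ge c\,|X_0^m-X_0^{m'}| .$$
Consider the particles that lie in an open ball $B(x,\rho)$, $\rho\le1$, at step $n$. They all started in one ball of radius $2\rho/c$, whose center is within distance $C$ of $x$. Uniform convergence over balls and the portmanteau theorem give
$$\mu_t(B(x,\rho))\le C\rho^de^{-|x|}.$$
So $\mu_t$ has a density bounded by $A_Te^{-|x|}$.

**Passage to the limit.** For $\varphi\in C_c^\infty(\mathbb R^d)$,
$$\int\varphi\,d\mu_{n+1}^M-\int\varphi\,d\mu_n^M=\gamma\int\nabla\varphi\cdot\psi_{h^n}^{\mu_n^M}\,d\mu_n^M+O(\gamma^2).$$
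The integral on the right and the bandwidth update are double integrals against $\mu_n^M\otimes\mu_n^M$. Their integrands are continuous in $(x,y,h)$ off the ties. They are bounded by $C(1+|x|)^2(1+|y|)^2$, which is uniformly integrable.

The ties are a null set for $\mu_t\otimes\mu_t$, so the double integrals converge at each time. Dominated convergence in time shows that the limit solves (8). Uniqueness gives convergence of the whole sequence, and it allows us to join the solutions for different $T$.

The argument is unchanged if $\operatorname{sgn}0$ is any number in $[-1,1]$, and if $\nabla_hu_h$ is given any values at ties that obey the same growth bound. This includes omitting the diagonal terms from the objective.

**Entropy identity.** The velocity $\psi_t=\psi_{h(t)}^{\mu_t}$ is bounded and Lipschitz in space, so its flow $\Phi_t$ is bi-Lipschitz. Liouville's formula
$$\log\det\nabla\Phi_T(x)=\int_0^T(\nabla\cdot\psi_t)(\Phi_t(x))\,dt$$
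holds for almost every $x$. A change of variables and (4) give
$$\mathcal F(\mu_T)-\mathcal F(\mu_0)=\mathbb E\big[V(X_T)-V(X_0)-\log\det\nabla\Phi_T(X_0)\big]=-\int_0^T\!\!\int\mathcal S_\pi\psi_t\,d\mu_t\,dt=-\int_0^TD(t)\,dt .$$
This is (9). ∎
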